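# Sharp Constants for Testing k-Linearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Boolean function on $\mathbb F_2^n$ is *$k$-linear* when it is the parity of exactly $k$ variables. Blais and Kane proved that, for $k\le n/2$, testing this property takes at least $k-o(k)$ queries. We raise the bound to
$$(1-o(1))\max\left\{\tfrac43k,\ \tfrac12\log_2\tbinom{\min\{n,k^2\}}{k}\right\}.$$
The first term is optimal at $k=n/2$, and we give a tester that matches the second for $k\le n^{3/4}$.

We also prove the conjecture of Blais and Kane on distinguishing $\frac n2$-linear from $(\frac n2+2\ell)$-linear functions, for every $\ell=o(\sqrt n)$. This problem takes $\frac23(1-4^{-b})n\pm o(n)$ queries, where $2^b$ is the least power of two not dividing $\ell$. Finally, we find the leading constant for distinguishing $k$-linear from $(k+2)$-linear functions whenever $k=o(n)$.

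## 1 Introduction

How much cheaper is it to check the size of a hidden parity than to find the parity? Property testing makes this question precise. A function $f:\mathbb F_2^n\to\mathbb F_2$ is *$\epsilon$-far* from a class if it differs from each member on at least an $\epsilon$ fraction of the inputs. An *$\epsilon$-tester* queries $f$, accepts members of the class with probability at least $\frac23$, and rejects $\epsilon$-far functions with probability at least $\frac23$.

Linear functions can be tested with $O(1/\epsilon)$ queries [5]. We study the subclass of *$k$-linear* functions, the parities of exactly $k$ variables. Adding the parity of all variables exchanges $k$ and $n-k$, so we take $k\le n/2$. Learning a $k$-linear function takes $\log\binom nk\pm O(1)$ queries, where $\log$ is to base 2. We seek the corresponding number for testing, including its leading constant.

**Previous work.** The first lower bounds are due to Fischer et al. [9] and Goldreich [10]. Blais, Brody, and Matulef [3] proved an adaptive lower bound of $\Omega(k)$, and Blais and Kane [4] proved $k-O(k^{2/3})$. For small $k$, the non-adaptive complexity is $\Theta(k\log k)$ [7], and Bshouty [6] gave a tester with $O(k\log k+1/\epsilon)$ queries. Sağlam [13] showed that adaptive testers need $\Omega(k\log k)$ queries when $k$ is below a constant multiple of $\sqrt n$. None of these results determines the leading constant.

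**The Blais–Kane conjecture.** Blais and Kane [4, Theorems 3 and 4] test $\frac n2$-linearity with $\frac23n+O(\sqrt n)$ queries. They distinguish $\frac n2$-linear from $(\frac n2+2\ell)$-linear functions with $\frac23(1-4^{-b})n+o(n)$ queries, where $b$ is the least positive integer with $2^b\nmid\ell$. They conjectured that these bounds are optimal.

The constant $\frac23$ also appears in the problem of computing majority by comparing pairs of bits. Lower bounds with this constant were proved for that model by Alonso, Reingold, and Schott [1] and by Hayes, Kutin, and van Melkebeek [12]. Our setting allows arbitrary parities and two-sided error, and the weight is promised to take one of two values.

**Our results.** Put $L=\log\binom{\min\{n,k^2\}}k$. Asymptotic statements are for $k\to\infty$. All lower bounds apply to adaptive algorithms with two-sided error and to every $\epsilon\le\frac12$.

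**Theorem 1.** *For $k\le n/2$, every tester for $k$-linearity makes at least*
$$\max\left\{\tfrac43k-O(k^{4/5}),\ \left(\tfrac12-o(1)\right)L\right\}$$
*queries.*

The two terms come from two distinguishing problems. Our bound for the first, taken at $k=n/2$, proves the conjecture.

**Theorem 2.** *Let $k\le n/2$ and $1\le\ell=o(\sqrt k)$, and let $b$ be the least positive integer with $2^b\nmid\ell$. Distinguishing $k$-linear from $(k+2\ell)$-linear functions takes at least $\frac43(1-4^{-b})k-o(k)$ queries.*

Some restriction on $\ell$ is necessary. As noted in [4], sampling coordinates solves the problem with $o(n)$ queries once $\ell=\omega(\sqrt n)$.

**Theorem 3.** *For $k\le n/2$, distinguishing $k$-linear from $(k+2)$-linear functions takes at least $(\frac12-o(1))L$ queries. If $k=o(n)$, then $(\frac12+o(1))L$ queries suffice.*

For a wide range of $k$, the same number of queries suffices for testing.

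**Theorem 4.** *For $k\le n^{3/4}$, $k$-linearity has an $\epsilon$-tester with $(\frac12+o(1))L+O(1/\epsilon)$ queries.*

These theorems have three qualitative consequences.

1. *Distinguishing is easier than testing.* At $k=n/2$, gap 2 costs about $n/2$ queries, while testing costs about $2n/3$.
2. *The arithmetic of the gap matters.* At $k=n/2$, the gaps $2,4,6,8$ cost about $\frac12n,\frac58n,\frac12n,\frac{21}{32}n$ queries.
3. *Testing can cost half as much as learning.* The ratio tends to $\frac12$ throughout $\sqrt n\le k\le n^{3/4}$.

*Remark 1.* We do not determine the constant for testing between $k=n^{3/4}$ and $k\approx n/2$. There, Theorem 1 is within a factor $2+o(1)$ of the learning bound.

**Implications.** A parity of more than $k$ variables is $\frac12$-far from every Boolean function of Fourier degree at most $k$. All our negative instances are such parities, which gives the following.

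**Corollary 1.** *The bound of Theorem 1 also holds for testing $k$-juntas, Fourier degree at most $k$, and computability by depth-$k$ decision trees.*

**Our techniques.** Both lower bounds come from the behavior of the Hamming weight $|x|$ on affine subspaces. Write $\mathbf e(t)=\exp(2\pi it)$, and let $\|t\|$ be the distance from a real $t$ to $\mathbb Z$. Define $\phi:\mathbb R/\mathbb Z\to[\frac13,1]$ by
$$\phi(\alpha)=\begin{cases}1&\text{if }\alpha=0,\\ \frac13+\frac23\,4^{-j}&\text{if }\alpha\text{ has order }2^{j+1},\ j\ge0,\\ \frac13&\text{otherwise.}\end{cases}$$

**Lemma 1.** *There is a constant $c>0$ with the following property. Let $0<\zeta\le1$, let $\tau=\lceil8/\zeta\rceil$, and let $M$ be a positive integer. Suppose that $\|j\theta\|\ge\delta\ge0$ for every $1\le j\le8\tau$ not divisible by $M$. If a parity decision tree of depth at most $(1-\phi(1/M)-\zeta)n$ accepts the set $\mathcal A\subseteq\mathbb F_2^n$, then*
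$$\big|\mathbf E_x[1_{\mathcal A}(x)\,\mathbf e(\theta|x|)]\big|\le\exp(-c\zeta^3n)+\exp(-c\zeta^2\delta^2n).$$

As in work on majority by comparisons [1, 12, 14], the proof tracks classes of bits whose relative values are known. We give each class a potential using $\phi$, and reveal extra parities to keep the total potential from jumping. A matroid argument then shows that the exponential sum is small on a subspace whose dimension substantially exceeds its potential.

Let $W_j$ be the set of vectors of weight $j$.

**Lemma 2.** *For each $0<\zeta\le1$ there is a $C$ with the following property. Let $C\sqrt n\le k\le n/2$ and $\lambda=k/(n-k)$. Let $V\subseteq\mathbb F_2^n$ be an affine subspace, and put $A_j=|V\cap W_j|$. If $A_k\ge\binom nk^{1/2+\zeta}$, then*
$$\lambda^{-2}A_{k-2}+\lambda^2A_{k+2}\ge(2-\zeta)A_k.$$

The closest earlier result is Sağlam's near log-convexity inequality for random walks [13]. We borrow from it the ideas of comparing three weights and of exposing a random object both forwards and backwards. Lemma 2 applies directly to slices, and its constants $\frac12$ and $2$ are sharp.

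## 2 Preliminaries

**Property testing.** We identify a linear function $\gamma\mapsto\gamma\cdot x$ with its coefficient vector $x$. A deterministic algorithm is then a parity decision tree on $x$, and its leaves are affine subspaces. Let $a(j)$ be the fraction of $W_j$ that the tree accepts. By averaging, if every tree of depth $q$ has $|a(k)-a(k')|<\frac13$, then no randomized $q$-query algorithm distinguishes $k$-linear from $k'$-linear functions.

**Linear algebra.** We use Edmonds' partition theorem [8] and the Gilbert–Varshamov bound in the following forms.

**Fact 5.** *A finite multiset of vectors can be partitioned into $d$ independent sets if every submultiset $A$ satisfies $|A|\le d\operatorname{rank}A$.*

**Fact 6.** *For $1\le w\le N$, a vector of weight at most $w$ in $\mathbb F_2^N$ can be recovered from $O(w\log(2N/w))$ fixed parities.*

**Exponential sums.** The next two facts are proved in Appendix A. The second is a version of the generalized von Neumann inequality, as in [11].

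**Fact 7.** *For all $\alpha,\beta$, we have $\phi(\alpha+\beta)+\phi(\alpha-\beta)\le2\phi(\alpha)+2\phi(\beta)$.*

**Fact 8.** *Let $x$ be uniform on an affine subspace. Let $I,B_1,\dots,B_d$ partition a set $E$ of coordinates. Suppose that, for each $j$, the bits indexed by $I\cup B_j$ are independent and uniform. Then for all real $\alpha_i$,*
$$\Big|\mathbf E\prod_{i\in E}\mathbf e(\alpha_ix_i)\Big|\le\exp\Big(-8\cdot4^{-d}\sum_{i\in I}\|2^{d-1}\alpha_i\|^2\Big).$$

## 3 Proof of the Lower Bound for General Gaps

*Proof (of Theorem 2).* First let $n$ be large and even, and let $\ell\le\sqrt n$. Consider a tree of depth at most $(\frac23(1-4^{-b})-\zeta)n$. With $\tau=\lceil8/\zeta\rceil$, we show that
$$\left|a(\tfrac n2-\ell)-a(\tfrac n2+\ell)\right|=O\Bigg(\frac{\ell}{\zeta^2\sqrt n}\sum_{\substack{m\mid2\ell\\ m\le8\tau}}\frac1m+\sqrt n\exp(-\Omega(\zeta^4n))\Bigg).\tag1$$

Let $\psi(\theta)=\mathbf E[1_{\mathcal A}(x)\mathbf e(\theta|x|)]$. The two slices have the same density, which is $\Omega(n^{-1/2})$. By Fourier inversion, the left side of (1) is at most
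$$O(\sqrt n)\int_0^1|\psi(\theta)|\,|1-\mathbf e(2\ell\theta)|\,d\theta.$$
Every $M\nmid2\ell$ satisfies $1-\phi(1/M)\ge\frac23(1-4^{-b})$, so the depth condition of Lemma 1 holds for all such $M$. Given $\theta$, let $m$ be the least minimizer of $\|m\theta\|$ in $\{1,\dots,8\tau\}$.

Suppose that $m\nmid2\ell$. We claim that the lemma applies with $M=m$ and $\delta=1/(16\tau)$. This is immediate if $\|m\theta\|\ge\delta$. Otherwise let $s$ be the integer nearest $m\theta$. The choice of $m$ gives $\gcd(s,m)=1$. If $j\le8\tau$ and $|j\theta-s'|<\delta$ for an integer $s'$, then $|js-ms'|<1$, so $m\mid j$. This proves the claim, and hence $|\psi(\theta)|\le2\exp(-\Omega(\zeta^4n))$.

Suppose instead that $m\mid2\ell$. Apply the lemma with $M=2\ell+1$ and $\delta=\|m\theta\|$. We have $|1-\mathbf e(2\ell\theta)|\le4\pi(\ell/m)\|m\theta\|$ and
$$\int_0^1\|m\theta\|\exp(-c\zeta^2n\|m\theta\|^2)\,d\theta\le\frac1{c\zeta^2n}.$$
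Summing over the possible $m$ proves (1).

For general $k\le n/2$, fix $2\ell$ coordinates to one and $n-2k$ coordinates to zero. The weights $k$ and $k+2\ell$ become $\frac{n'}2-\ell$ and $\frac{n'}2+\ell$ on the remaining $n'=2k-2\ell$ coordinates. For every fixed $\zeta>0$, the bound (1) with $n'$ in place of $n$ is $o(1)$. ∎

*Proof (of Theorem 1).* In the preceding argument, let $\ell=\Theta(k^{1/10})$ be a power of two, and let $\zeta=Ck^{-1/5}$. Then $4^{-b}=O(k^{-1/5})$, and the sum in (1) is at most 2. The bound (1) is $O(C^{-2})+o(1)$, which is below $\frac13$ for a large constant $C$. This gives the first term of the theorem. The second follows from Theorem 3. ∎

*Proof (of Lemma 1).* Let $x$ be uniform and let $q$ be the depth of the tree. We reveal the values at $x$ of a growing space $H$ of linear forms, starting from $H=0$. Given what has been revealed, $x$ is uniform on a coset $V$ of $H^\perp$.

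**Classes.** Call coordinate $i$ *fixed* if the form $x_i$ lies in $H$. Two unfixed coordinates $i,j$ are in the same *class* if $x_i+x_j\in H$. Let $N(H)$ be the number of classes.

Choose a representative bit $x_K$ in each class $K$. The *charge* $\kappa(K)$ is the number of bits of $K$ equal to $x_K$ minus the number opposite to it. On $V$,
$$|x|=\text{constant}+\sum_K\kappa(K)x_K.\tag2$$
For a set $A$ of classes, let $\operatorname{rk}A$ be the rank of their representatives modulo $H$, and put
$$\Phi(A)=\sum_{K\in A}\phi(\kappa(K)/M).$$
Let $E$ be the set of all current classes, so $\operatorname{rk}E=\dim V$. Let $E_t$ be the set of classes with $M\nmid t\kappa(K)$.

**The process.** To *request* a set $\Gamma$ of forms, replace $H$ by a space $H'\supseteq H+\operatorname{span}\Gamma$ that minimizes $N(H')+\tau\dim H'$, breaking ties by a fixed rule. By minimality, after each request we have
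$$N(H)-N(H'')\le\tau\dim(H''/H)\quad\text{for all }H''\supseteq H.\tag3$$
This also holds initially, because $N(H'')\ge n-\dim H''$.

First request the queries of the tree, one at a time. Then, for as long as one of the following exists, request its representatives:

- (a) a nonempty set $A$ of classes with $\operatorname{rk}A\le\Phi(A)$;
- (b) a class with more than $\tau$ coordinates;
- (c) a set $E_t$ with $t\in\{4,8\}$ and $1\le|E_t|\le\zeta n/8$.

Each such request fixes a coordinate, so the process stops. The final $V$ lies in a single leaf.

Rule (b) is used at most $n/\tau$ times. Rule (c) is used at most once for each $t$, since charges add or subtract when classes merge, and so an empty $E_t$ stays empty. Let $F$ be the sum of $\Phi(A)$ over all uses of rule (a). A request of rank $s$ modulo $H$ increases $N(H)+\tau\dim H$ by at most $\tau s$. At the end, therefore,
$$\dim H\le\frac n\tau+q+F+\frac n\tau+\frac{\zeta n}4\le q+F+\frac{\zeta n}2.\tag4$$

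**The potential.** Initially $\Phi(E)=\phi(1/M)n$. Consider one request. Classes that become fixed lose their potential. Merging three or more classes cannot increase the potential, since $\frac13\le\phi\le1$.

If exactly two classes $K,K'$ merge, the new charge is $\kappa(K)+(-1)^{x_K+x_{K'}}\kappa(K')$, up to sign. By Fact 7, their potential increases by at most
$$\eta_{K,K'}(-1)^{x_K+x_{K'}},\tag5$$
where $|\eta_{K,K'}|\le\frac13$. The pairs and the coefficients are determined before the new values are revealed.

The merging pairs are disjoint. Adding any $s$ of their forms $x_K+x_{K'}$ to the old space $H$ thus lowers $N(H)$ by at least $s$. By (3) and Fact 5, these forms split into $\tau$ families, each independent modulo $H$. Within a family the signs in (5) are independent and uniform.

If the request has $\nu$ merging pairs, Hölder's inequality now shows that the sum $S'$ of their terms (5) satisfies
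$$\mathbf E[\exp(\beta S')\mid\text{past}]\le\exp(\tau\beta^2\nu/18).$$
The whole process has at most $n$ merging pairs. The sum $S$ of all terms (5) therefore satisfies $\mathbf E\exp(\beta S)\le\exp(\tau\beta^2n/18)$. Taking $\beta=9\zeta/(4\tau)$ gives
$$\Pr[S>\zeta n/4]\le\exp(-\zeta^3n/32).$$

At the end, $\Phi(E)\le\phi(1/M)n-F+S$. Together with (4), this shows that outside an event of probability at most $\exp(-\zeta^3n/32)$,
$$\operatorname{rk}E-\Phi(E)\ge\zeta n/4.\tag6$$
It remains to prove $|\mathbf E_{x\in V}\mathbf e(\theta|x|)|\le\exp(-c\zeta^2\delta^2n)$ for each final $V$ satisfying (6).

**Isolating many classes.** Set $d=4$ if $E_8\ne\emptyset$, set $d=3$ if $E_8=\emptyset\ne E_4$, and set $d=2$ otherwise. In these three cases, every class has potential at least $\frac13$, $\frac38$, and $\frac12$, respectively. Since rule (a) does not apply, every $A\subseteq E$ satisfies
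$$|A|\le3\operatorname{rk}A,\qquad|A|\le\tfrac83\operatorname{rk}A,\qquad|A|\le2\operatorname{rk}A,\tag7$$
respectively. We can therefore choose a maximal $I\subseteq E_{2^{d-1}}$ such that the submodular function
$$g(A)=d\operatorname{rk}A-|A|-(d-1)|A\cap I|$$
is nonnegative on all $A\subseteq E$. By maximality,
$$\text{each class in }E_{2^{d-1}}\setminus I\text{ lies in a set }A\text{ with }g(A)\le d-2.\tag8$$

Apply Fact 5 to $d$ copies of each class in $I$ and one copy of every other class. This partitions $E\setminus I$ into sets $B_1,\dots,B_d$ with each $I\cup B_j$ independent. For $K\in I$, the integer $2^{d-1}|\kappa(K)|$ is at most $8\tau$ and is not divisible by $M$. By (2) and Fact 8,
$$|\mathbf E_{x\in V}\mathbf e(\theta|x|)|\le\exp(-|I|\delta^2/32).$$
We finish by showing that $|I|=\Omega(\zeta^2n)$.

**The case $d=2$.** Rule (a) excludes classes of potential 1. Hence $E_2=E$ and $\Phi(E)=|E|/2$. Every class lies in a set on which $g$ vanishes: use (8) outside $I$ and singletons inside $I$. By submodularity and nonnegativity, $g$ vanishes on the union of these sets. Thus (6) gives
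$$|I|=2\operatorname{rk}E-|E|\ge\zeta n/2.$$

**The cases $d=3,4$.** Put $\sigma=2.7$ if $d=3$, and $\sigma=3.2$ if $d=4$. Choose $J$ with $I\subseteq J\subseteq E$ to minimize $\sigma\operatorname{rk}J-|J|$. Comparing $J$ with $I$ and using (7), we get $\operatorname{rk}J\le51|I|$.

For $A\subseteq E\setminus J$, define
$$\rho(A)=\operatorname{rk}(A\cup J)-\operatorname{rk}J,\qquad g_J(A)=d\rho(A)-|A|.$$
The choice of $J$ gives $|A|\le\sigma\rho(A)$. In particular, every class outside $J$ has a nonzero image modulo $H+\operatorname{span}J$. Let $P$ be the set of classes outside $J$ that share their image with another class. By (3),
$$|J|+|P|/2\le\tau\operatorname{rk}J.\tag9$$

Take $K\in E_{2^{d-1}}\setminus J$. Let $A$ be its set from (8), and put $A_K=A\setminus J$. Submodularity gives
$$g_J(A_K)=g(A\cup J)-g(J)\le g(A)-g(A\cap J)\le d-2.$$
Consequently,
$$d\rho(A_K)-d+2\le|A_K|\le\sigma\rho(A_K).\tag{10}$$
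Let $U$ be the union of $P$ and all the sets $A_K$. We claim that $|U|\le4.5|P|$.

For $d=3$, (10) forces $\rho(A_K)\le3$ and $|A_K|\ge2^{\rho(A_K)}$. Two classes of $A_K$ then have the same image, so $A_K$ meets $P$. The integer-valued submodular function $g_J$ satisfies $g_J(A)\ge|A|/9$, so it is at least 1 on nonempty sets. Since $g_J(A_K)\le1$, adjoining $A_K$ to a set containing $P$ cannot increase $g_J$. Therefore
$$|U|/9\le g_J(U)\le g_J(P)\le|P|/2.$$

For $d=4$, (10) leaves two possibilities. Either $\rho(A_K)=1$ and $|A_K|\ge2$, or $\rho(A_K)=2$ and $|A_K|=6$. No image is shared by more than three classes. In the second case, at least two of the three available images are therefore repeated. In both cases the images of $A_K$ lie in the span of the images of $P$. Hence $|U|\le3.2\rho(P)\le1.6|P|$, and the claim is proved.

Since rule (c) does not apply, the claim and (9) give
$$\zeta n/8<|E_{2^{d-1}}|\le|J|+4.5|P|\le9\tau\operatorname{rk}J\le459\tau|I|.$$
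Thus $|I|=\Omega(\zeta^2n)$. ∎

## 4 Proof of the Entropy Lower Bound

*Proof (of the lower bound in Theorem 3).* By setting coordinates to zero, we may assume that $n\le k^2/\log k$. This changes $L$ by a factor $1-o(1)$.

Fix a small $\zeta>0$, put $T=\lceil\zeta^{-1/2}\rceil$, and consider a tree of depth at most $(\frac12-2\zeta)\log\binom nk$. Let $j\in\{k,k-2,\dots,k-2T\}$. The leaves with fewer than $\binom nj^{1/2+\zeta}$ points of weight $j$ cover an $o(1)$ fraction of $W_j$. Lemma 2 applies to all the other leaves.

For $\lambda=j/(n-j)$ we have $\lambda^{\pm2}\binom n{j\pm2}=(1+o(1))\binom nj$. Summing over accepting leaves gives
$$a(j-2)+a(j+2)\ge(2-\zeta)a(j)-o(1).$$
The rejecting leaves give the same inequality for $1-a$. Hence $|a(j+2)-2a(j)+a(j-2)|\le2\zeta$ for large $k$.

The differences $a(k+2-2t)-a(k-2t)$, for $0\le t<T$, thus change by at most $2\zeta$ at each step. Their sum has absolute value at most 1. It follows that
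$$|a(k+2)-a(k)|\le1/T+2\zeta T=O(\sqrt\zeta).$$
This is below $\frac13$ for every sufficiently small $\zeta$. ∎

*Proof (of Lemma 2).* Suppose that the conclusion fails. We will find a large subset of $V\cap W_k$ with too little entropy. Put $p=k/n$, so that $p\le\lambda\le2p$. Implied constants may depend on $\zeta$.

**A supermartingale.** For a string $y$ of length at most $n$, define $Z(y)=(Z_{-2}(y),Z_0(y),Z_2(y))$ by
$$Z_j(y)=\lambda^j\,|\{x\in V\cap W_{k+j}:x\text{ begins with }y\}|.$$
Along the prefixes of a uniform word of $V\cap W_k$, the ratio $(Z_{-2}+Z_2)/Z_0$ is a nonnegative supermartingale. It starts below $2-\zeta$. Let $B$ be the set of words for which it always stays below $2-\zeta/2$. The maximal inequality gives $|B|\ge\zeta A_k/4$.

For $y$ of length less than $n$, define its *loss* as
$$\Delta(y)=\|Z(y0)\|_2+\|Z(y1)\|_2-\|Z(y)\|_2.$$
Losses are nonnegative because $Z(y)=Z(y0)+Z(y1)$. They telescope, giving $\sum_y\Delta(y)\le3A_k$.

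**A graph of types.** Fix a parity-check matrix for $V$. The *type* of a string on a set of coordinates consists of its weight and its syndrome on those coordinates.

For each $i\in[n]$, form a separate bipartite graph. Its left vertices are the types on coordinates before $i$, and its right vertices are the types on coordinates after $i$. A word $x\in V\cap W_k$ *uses* the edge with label $x_i$ between the types of $x_{<i}$ and $x_{>i}$. The graph consists of the edges that are used.

A vertex and a label determine the other endpoint, so each vertex meets at most one edge of each label. Let $m(e)$ be the number of words using $e$. It equals the product of the numbers of strings of the two endpoint types. Let $e^L$ and $e^R$ be the other edges at the left and right endpoints of $e$, with $m=0$ for an absent edge. Set $\Lambda=\lambda^2$ for a 1-edge and $\Lambda=\lambda^{-2}$ for a 0-edge.

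We claim that
$$\sum_{e\text{ used by }B}\min\left\{m(e),\,m(e^L),\,m(e^R),\,\Lambda\frac{m(e^L)m(e^R)}{m(e)}\right\}=O(A_k).\tag{11}$$

Consider a 1-edge $e$ used by $B$ for which both neighbors exist. Let $y$ and $y'$ have the left types of $e$ and $e^R$. The strings $y1$ and $y'0$ have the same type. The strings $y'1$ and $y0$ have the same syndrome, and $|y'1|=|y0|+2$. Hence, for some $s,t>0$ and $\xi\ge0$,
$$Z(y1)=Z(y'0)=s(R_-,1,R_+),\qquad Z(y0)=t(\xi,1,*),\qquad Z(y'1)=\Lambda t(*,\xi,1),$$
where each $*$ is a nonnegative entry. Since $B$ uses $e$, we have $R_-+R_+<2-\zeta/2$.

If both $Z(y0)$ and $Z(y'1)$ made a sufficiently small angle with $(R_-,1,R_+)$, we would have $0<\xi\le R_-+\zeta/4$ and $1/\xi\le R_++\zeta/4$. This contradicts $\xi+1/\xi\ge2$. One of the angles is therefore $\Omega(1)$.

Vectors $z,z'$ at angle $\omega$ satisfy
$$\|z\|_2+\|z'\|_2-\|z+z'\|_2\ge\tfrac12(1-\cos\omega)\min\{\|z\|_2,\|z'\|_2\}.$$
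Thus $\Delta(y)=\Omega(\min\{s,t\})$ or $\Delta(y')=\Omega(\min\{s,\Lambda t\})$.

The loss depends only on the type. The types of $y$ and $y'$ contain $m(e)/s$ and $m(e^R)/s$ strings, and $t/s=m(e^L)/m(e)$. So the term of $e$ in (11) is at most a constant times the total loss of these two types. The argument for a 0-edge is the same, with the bit values exchanged and the three entries of $Z$ reversed. Each type is charged at most four times, which proves (11).

**Exceptional edges.** Let $w(e)$ be the fraction of $B$ that uses $e$. Over all $n$ graphs, the 1-edges have total $w$-mass $k$ and the 0-edges have total $w$-mass $n-k$. For $w(e)>0$, put
$$u=w(e^L)/w(e),\qquad v=w(e^R)/w(e).$$
Fix a small $\delta\le1/30$. Call such an edge *exceptional* if it is

- a 1-edge with $\min\{u,v\}>\delta$ and $uv>\delta^3/p$, or
- a 0-edge with $\min\{u,v\}>\delta p$.

In either case, $\min\{1,u,v,\Lambda uv\}\ge\delta^3p$.

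An exceptional edge with $|B|w(e)\ge\delta m(e)$ contributes at least $\delta^4p|B|w(e)$ to (11). These edges therefore have total mass $O(1/(\delta^4p))$. Since $kp\ge C^2$, this is at most $\delta k$ for large $C$. The edges with $|B|w(e)<\delta m(e)$ have mass $O(\delta k)$ for label 1 and $O(\delta n)$ for label 0. Altogether, the exceptional 1-edges have mass $O(\delta k)$ and the exceptional 0-edges have mass $O(\delta n)$.

*Discard* the exceptional 1-edges. Also, whenever a nonexceptional 0-edge of positive mass has two neighbors, discard the lighter one. The discarded mass is $O(\delta k)+\delta pn=O(\delta k)$.

**The entropy of $B$.** Let $h(s,t)=s\ln(1+t/s)+t\ln(1+s/t)$, with $h=0$ when $st=0$. This function is monotone, concave, and homogeneous, and hence superadditive. It satisfies
$$h(s,t)\le2\sqrt{st},\qquad h(s,t)\le s+s\ln(1+t/s),\qquad h(s,t)\le s\ln\tfrac1p+t\ln\tfrac1{1-p}.$$

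Apply the entropy chain rule to a uniform word of $B$, once in each direction. Conditioning only on types cannot decrease entropy, so
$$2\ln|B|\le\sum_{\text{1-edges }e}\big(h(w(e),w(e^L))+h(w(e),w(e^R))\big).$$
We bound the terms in three groups.

1. By superadditivity, the discarded edges contribute at most $2h(O(\delta k),n)=O(\sqrt\delta)\,k\ln(1/p)$.
2. An undiscarded edge with $\min\{u,v\}>\delta$ has $(1+u)(1+v)\le4uv/\delta^2\le4\delta/p$. It contributes at most $w(e)(2+\ln(4\delta/p))\le w(e)\ln(1/p)$.
3. An undiscarded edge with $\min\{u,v\}\le\delta$ and heavier neighbor $e'$ contributes at most $2\sqrt\delta\,w(e)+w(e)\ln\frac1p+w(e')\ln\frac1{1-p}$.

A 0-edge of positive mass occurs as $e'$ at most once if it is nonexceptional, and at most twice otherwise. The second occurrences cost $O(\delta n)\ln\frac1{1-p}=O(\delta k)$. Therefore
$$2\ln|B|\le(1+O(\sqrt\delta))\,h(k,n-k).$$
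But $h(k,n-k)\le\ln\binom nk+\ln(n+1)$ and $|B|\ge\frac\zeta4\binom nk^{1/2+\zeta}$. Choosing $\delta$ small and then $C$ large gives a contradiction. ∎

## 5 Upper Bounds

Both algorithms start by spreading the coordinates over blocks. Assume that $k=o(n)$ and $|x|\le2k$. Let $r=\lceil\log\min\{k,n/k\}\rceil$, so $r\to\infty$ and $L=(1+o(1))kr$.

Take $kr^6$ blocks, each with slots indexed by $\mathbb F_2^r$. Assign the coordinates to slots by a random injection if $n\le k^2$, and by a random function otherwise. A slot holds the sum of its coordinates, so any parity of slots costs one query. Two ones of $x$ collide with probability $o(1)$. Conditioned on no collision, the ones occupy a uniformly random set of $|x|$ slots.

Call a one *crowded* if its block contains another one. By Markov's inequality, at most $k/r^5$ ones are crowded with probability $1-o(1)$. By Fact 6, we can find the blocks of odd weight with $O(k\log r)=o(L)$ queries.

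Let $U_j\subseteq\mathbb F_2^r$ be the set of ones in block $j$, and put $s_j=\sum_{u\in U_j}u$. Each bit of $s_j$ is a parity of $x$.

*Proof (of the upper bound in Theorem 3).* Pair the odd blocks, leaving at most one over. For each pair $j,j'$, query $t=s_j+s_{j'}$. This takes at most $(k+2)r/2$ queries in all. Match slot $u$ of block $j$ with slot $u+t$ of block $j'$, and match all remaining slots arbitrarily.

If both blocks of a pair hold a single one, these ones are matched to each other. So only $O(k/r^5)$ matched pairs hold unequal bits, and Fact 6 finds them with $o(k)$ queries.

We finish as in [4]. Query the sum of one slot from each equal pair. Twice this bit, plus the number of unequal pairs, is $|x|$ modulo 4. ∎

The tester must verify that the odd blocks hold single ones, without learning where they are. It uses the fact that products of low-degree polynomials still satisfy parity checks. The same fact underlies the multiplication of shared secrets in [2].

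*Proof (of Theorem 4).* We first assume that the input is linear. If $\gamma$ has independent bits of mean $1/k$, then $\mathbf E(-1)^{\gamma\cdot x}=(1-2/k)^{|x|}$. So $r$ such queries separate $|x|=k$ from $|x|>2k$ with error $o(1)$. We may thus assume $|x|\le2k$ and form blocks as above. Reject if more than $k$ blocks are odd.

**The check.** For an odd block, define its *defect* to be the $r\times r$ matrix
$$D_j=\sum_{u\in U_j}uu^{\mathsf T}+s_js_j^{\mathsf T}$$
over $\mathbb F_2$. It vanishes when $|U_j|=1$, and it does not change when $U_j$ is translated.

Choose an odd $\mu$ with $r^2\le m:=2^\mu<4r^2$. Let $\mathcal C\subseteq\mathbb F_2^m$ be the Reed–Muller code of polynomials of degree at most $(\mu-3)/2$ on $\mathbb F_2^\mu$. Its dimension is $(\frac12-o(1))m$. Divide the odd blocks into groups of $m$, leaving fewer than $m$ over, and index each group by $\mathbb F_2^\mu$.

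In each group, and for each of the $r$ bit positions, query the syndrome with respect to $\mathcal C$ of that bit of $(s_j)_j$. From the answers, choose vectors $t_j$ such that every bit position of $(s_j+t_j)_j$ is a word of $\mathcal C$.

Each entry of $(s_j+t_j)(s_j+t_j)^{\mathsf T}$ is now a polynomial in $j$ of degree at most $\mu-3$. A polynomial of degree less than $\mu$ sums to zero over $\mathbb F_2^\mu$. Thus, for every polynomial $\alpha$ of degree at most 2,
$$\sum_j\alpha(j)D_j=\sum_j\alpha(j)\sum_{u\in U_j}(u+t_j)(u+t_j)^{\mathsf T}.\tag{12}$$
The right side is linear in $x$. Query it for every monomial $\alpha$ of degree at most 2, and say that the group *passes* if all the answers are zero. The total cost of a group is
$$r(m-\dim\mathcal C)+O(\mu^2r^2)=(\tfrac12+o(1))rm.$$

A failing group contains a crowded one. Hence only $O(mk/r^5+m)=O(k/r^3)$ ones lie outside the passing groups. Recover them with $o(k)$ queries by Fact 6. Accept if their number, plus the number of blocks in passing groups, equals $k$. Reject if any decoding step fails. The algorithm always makes at most $(\frac12+o(1))L$ queries.

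**Soundness of the check.** Call an odd block *heavy* if it holds at least three ones. We must show that, with probability $1-o(1)$, no group with a heavy block passes.

The assumption $k\le n^{3/4}$ gives $k\le8^r$. The probability that some block holds more than $r/10$ ones is at most $kr^6(2/r^6)^{r/10}=o(1)$. Condition on block weights that are all at most $r/10$. The sets $U_j$ are then independent and uniform among sets of their sizes. We claim that a heavy block satisfies
$$\max_D\Pr[D_j=D]=O(2^{-r}),\qquad\Pr[D_j=0]=O(8^{-r}).\tag{13}$$

For the first bound, expose all points of $U_j$ except the last point $u$, and let $s$ be their sum. Then $s=0$ with probability $O(2^{-r})$. Otherwise, $D_j$ is a known matrix plus $su^{\mathsf T}+us^{\mathsf T}$, which determines $u$ up to adding $s$.

For the second bound, let $w=|U_j|$, and let $G$ be the $r\times w$ matrix with columns $u+s_j$, $u\in U_j$. Then $GG^{\mathsf T}=D_j$. If this is zero, the row space of $G$ is self-orthogonal and has dimension at most $(w-1)/2$. The columns are distinct, so $2^{(w-1)/2}\ge w$, and hence $w\ge7$.

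There are $2^r$ choices for $s_j$ and at most $2^{w^2}$ for the row space. There are then at most $2^{r(w-1)/2}$ choices for $G$. Dividing by the number of ordered $w$-tuples of distinct points, which is at least $2^{(r-1)w}$, gives
$$\Pr[D_j=0]\le2^{w^2+w-r(w-1)/2}\le2^{56-3r}$$
for $7\le w\le r/10$. This proves (13).

Given at most four distinct points of $\mathbb F_2^\mu$, some product of two affine functions is 1 at a chosen point and 0 at the others. If a passing group has at most four heavy blocks, (12) therefore forces all their defects to vanish. If it has more, condition on all its blocks except four heavy ones. Passing then prescribes each of those four defects.

By (13), a group with a heavy block passes with probability $O(8^{-r})$ in either case. There are at most $k/m\le8^r/m$ groups, so the total error is $o(1)$.

**Arbitrary inputs.** Run the linearity test of [5] with distance $\epsilon'=\min\{\epsilon,1/10\}$ and small constant error. Then run the algorithm above on $f$, and let $\gamma_1,\dots,\gamma_q$ be its queries. Finally, a large constant number of times, choose $S\subseteq[q]$ and $z\in\mathbb F_2^n$ uniformly and check that
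$$f(z)+f\Big(z+\sum_{i\in S}\gamma_i\Big)=\sum_{i\in S}f(\gamma_i).$$

Linear functions pass all the added checks. Suppose that $f$ is $\epsilon$-far from $k$-linear. The linearity test handles $f$ unless it is at distance less than $\epsilon'$ from a linear function $f_0$, which cannot be $k$-linear. If some $f(\gamma_i)\ne f_0(\gamma_i)$, each final check fails with probability at least $\frac12\cdot\frac45$. Otherwise the algorithm runs exactly as it would on $f_0$ with the same coins, and that run accepts with probability $o(1)$. ∎

## A Proofs of Facts 7 and 8

*Proof (of Fact 7).* If the order of one of $\alpha\pm\beta$ is not a power of two, the left side is at most $\frac43$, and the inequality holds. Otherwise the orders of both $\alpha$ and $\beta$ are powers of two.

If these orders differ, then $\alpha\pm\beta$ both have the larger order, and the inequality follows. If both are at most 2, the right side is 4. Finally, suppose that both equal $2^{j+1}\ge4$. Then $\alpha\pm\beta$ have order at most $2^j$. Their sum $2\alpha$ has order $2^j$, so one of them does too. The left side is then at most $1+\frac13+\frac23\,4^{1-j}=4\phi(\alpha)$. ∎

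*Proof (of Fact 8).* Let $F(x)$ be the product in the statement, and write $\partial_zF(x)=F(x+z)\overline{F(x)}$. Choose $z^1,\dots,z^d$ independently, with $z^j$ uniform among the directions of the affine subspace that vanish on $B_j$. Applying the Cauchy–Schwarz inequality $d$ times gives
$$|\mathbf EF|^{2^d}\le\mathbf E\,\partial_{z^1}\cdots\partial_{z^d}F(x).$$

The derivative $\partial_{z^j}$ removes all factors indexed by $B_j$. By hypothesis, the restrictions of $x,z^1,\dots,z^d$ to $I$ are independent and uniform. The expectation therefore factors over $i\in I$.

The $i$th factor is 1 unless $z^1_i=\dots=z^d_i=1$. In that case it is $\mathbf e(\pm2^{d-1}\alpha_i)$, with a uniform sign. Its mean is
$$1-2^{-d}\big(1-\cos(2\pi\,2^{d-1}\alpha_i)\big)\le\exp\big(-8\cdot2^{-d}\|2^{d-1}\alpha_i\|^2\big).$$
Multiplying over $I$ and taking the $2^d$th root completes the proof. ∎
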